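# POLYTOPAL APPROXIMATION OF CONSTRAINT SETS IN THE PROJECTION DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed projection method for variational inequalities replaces the constraint set by easier sets. Its error is the largest distance between the two projections on a ball of radius $\gamma$. We study how approximation by polytopes depends on $\gamma$, for compact convex sets in $\mathbb R^n$. We prove that polytopes can make the error arbitrarily small, uniformly in $\gamma$, if and only if the set is locally nonconical. This identifies the closure of the polytopes in the Demyanov metric. We also prove that, for subsets of the unit ball containing the origin, $n\ge2$, $\gamma\ge2$ and small $\varepsilon$, the worst-case number of vertices, or of facets, needed for error $\varepsilon$ has order $\gamma^{(n-2)/2}\varepsilon^{-(n-1)}$, with constants depending only on $n$. This is smaller by a factor $\sqrt\gamma$ than the bound obtained from optimal Hausdorff approximation.

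*2020 Mathematics Subject Classification.* 52A27, 65K15, 49J53.

*Key words and phrases.* Metric projection, polytope, Demyanov metric, locally nonconical set, general variational inequality.

## 1. Introduction

Let $D$ be a symmetric positive definite matrix, and let $P_C^D$ be the projection onto a nonempty closed convex set $C\subset\mathbb R^n$ in the norm $\|x\|_D=\langle x,Dx\rangle^{1/2}$. The perturbed projection method (PPM) of dos Santos and Scheimberg [9] solves a general variational inequality over $C$ by projecting onto increasing subsets $C_k$ of $C$. Their accuracy is measured by

$$d_\gamma^D(C_k,C)=\sup_{\|u\|_D\le\gamma}\|P^D_{C_k}(u)-P^D_C(u)\|_D, \tag{1.1}$$

a distance that comes from Attouch and Wets [3]. The radius used in the convergence analysis grows with the size of the operator at a solution, so the theory in [9] imposes a condition for every $\gamma$. In the planar Example 4.1 of [9], the sets $C_k$ are polygons and the stated bound, $d_\gamma^D(C_k,C)<1/(k^2+k)$, does not involve $\gamma$ at all. One polygon thus serves for every operator.

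Which constraint sets have such approximations? For the others, how fast must the polytope grow with $\gamma$?

The usual approach to (1.1) passes through the Hausdorff distance $d_H$. For $D=I$, Moreau's inequality [12] reads

$$\|P_A(u)-P_C(u)\|^2\le2\big(\operatorname{dist}(u,A)+\operatorname{dist}(u,C)\big)\,d_H(A,C).$$

By the theorems of Dudley [10] and of Bronshtein and Ivanov [7], a convex subset of the unit ball is within Hausdorff distance $O(N^{-2/(n-1)})$ of a polytope with $N$ facets or $N$ vertices. This order is optimal. Hence $O(\gamma^{(n-1)/2}\varepsilon^{-(n-1)})$ facets or vertices give error $\varepsilon$ in (1.1), a bound that is unbounded in $\gamma$ even in the plane.

For compact sets, the supremum of (1.1) over $\gamma$ is the Demyanov metric (Proposition 2.1). This metric, including approximation by polytopes, was studied by Diamond, Kloeden, Rubinov and Vladimirov [8]; see Balashov and Repovš [5] for strictly convex sets. We claim no novelty for the approximability of planar or strictly convex sets, or for the mere existence of sets that cannot be approximated. To our knowledge, a geometric description of all the approximable sets has not been given.

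In this work we answer both questions for compact convex sets. We show that $C$ can be approximated uniformly in $\gamma$ exactly when it is *locally nonconical* (Theorem 3.6). In that case the polytopes can be taken increasing and contained in $C$, as PPM requires. Otherwise, for some fixed accuracy, the number of vertices needed is unbounded in $\gamma$. Locally nonconical sets arose in the study of continuous selections: Akemann, Shell and Weaver [1] proved that a compact convex set is locally nonconical if and only if every linear map restricted to it is open onto its image. Closely related properties were studied by Reif [13] and Balashov [4].

We then show that the worst-case number of vertices, or of facets, has order $\gamma^{(n-2)/2}\varepsilon^{-(n-1)}$ (Theorem 4.4, for $0\in C\subset B$, the unit ball, and for $n\ge2$, $\gamma\ge2$, $\varepsilon\le1/200$). A single polytope attains the corresponding error bound for all $\gamma$ at once.

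Some of our tools have earlier sources. Patching local approximations by a maximum goes back to Richberg [14]. The use of a parallel body is taken from [7], [10]. Packing disjoint regions into a boundary shell is the method of the cap covering theorems [11], [6]; see [2] for its use in Hausdorff approximation.

Section 2 collects preliminaries. Section 3 treats uniform approximation, and Section 4 counts vertices and facets. Section 5 applies the results to PPM, and Section 6 contains the conclusions.

## 2. Basic preliminaries

2.1. **Introduction.** We write $B$ and $\mathbb S$ for the Euclidean unit ball and sphere, and $\mathcal K$ for the family of nonempty compact convex subsets of $\mathbb R^n$. A polytope is the convex hull of a nonempty finite set. For $C\in\mathcal K$, let

$$h_C(p)=\max_{x\in C}\langle p,x\rangle,\qquad C(p)=\{x\in C:\langle p,x\rangle=h_C(p)\}.$$

The following facts are standard [15, §§23–25]. We have $C(p)=\partial h_C(p)$, and $h_{C(p)}$ is the directional derivative of $h_C$ at $p$. The function $h_C$ is differentiable almost everywhere, and $C(p)$ is the closed convex hull of the limits of $\nabla h_C(p_k)$ with $p_k\to p$. At a point $p$ of differentiability,

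$$p_k\to p,\quad x_k\in C(p_k)\quad\Longrightarrow\quad x_k\to\nabla h_C(p). \tag{2.1}$$

2.2. **D-projection.** Since $d_\gamma^D(A,C)=d_\gamma^I(D^{1/2}A,D^{1/2}C)$, we take $D=I$ and omit it unless stated otherwise. We put $d_\infty=\sup_\gamma d_\gamma$, and note that $d_H\le d_\infty$. The projection is characterized by

$$x=P_C(u)\iff x\in C(u-x). \tag{2.2}$$

*Remark 2.1.* Let $A,C\in\mathcal K$ satisfy $d_\gamma(A,C)\le\varepsilon$, and let $C+\varepsilon B$ lie in the interior of $\gamma B$. Then $A\subset C+\varepsilon B$. Indeed, $A$ meets $C+\varepsilon B$, and every point of $A\cap\gamma B$ lies in $C+\varepsilon B$. By convexity, $A$ cannot leave $\gamma B$.

2.3. **Variational analysis.** The Demyanov distance between $A$ and $C$ is the supremum of $\|\nabla h_A-\nabla h_C\|$ over the common points of differentiability. The next property is elementary.

**Proposition 2.1.** *Let $A,C\in\mathcal K$, and let $\rho$ be the Lipschitz constant of $h_A-h_C$. Then*

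$$d_\infty(A,C)=\rho=\operatorname{ess\,sup}_p\|\nabla h_A(p)-\nabla h_C(p)\|,$$

*and this number is the Demyanov distance. Moreover, for all $p,q\in\mathbb R^n$,*

$$\langle p-q,a-c\rangle\ge-\rho\|p-q\|\qquad\forall\,a\in A(p),\ c\in C(q), \tag{2.3}$$

$$d_\infty(A(p),C(p))\le d_\infty(A,C). \tag{2.4}$$

*Proof.* The Lipschitz constant of a Lipschitz function is the essential supremum of the norm of its gradient. Adding

$$\langle p-q,a\rangle\ge h_A(p)-h_A(q),\qquad \langle q-p,c\rangle\ge h_C(q)-h_C(p)$$

gives (2.3). Taking $a=P_A(u)$, $c=P_C(u)$, $p=u-a$ and $q=u-c$, we get $d_\infty(A,C)\le\rho$.

Conversely, (2.1) and (2.2) give $P_C(tp)\to\nabla h_C(p)$ as $t\to+\infty$, wherever this gradient exists. The same holds for $A$. So the Demyanov distance, which is at least $\rho$, is at most $d_\infty(A,C)$.

Finally, a directional derivative of a $\rho$-Lipschitz function is $\rho$-Lipschitz in the direction. This gives (2.4). □

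By an *open polyhedral cone* we mean the nonempty interior of a convex polyhedral cone. For such a cone $Q$, let

$$E_Q(C)=\overline{\operatorname{conv}}\bigcup_{p\in Q}C(p).$$

By Subsection 2.1, this is also the closed convex hull of the gradients of $h_C$ at points of $Q$.

**Lemma 2.2.** *If $u\in\overline Q$, then $E_Q(C(u))\subset E_Q(C)$.*

*Proof.* Let $x=\nabla h_{C(u)}(p)$ with $p\in Q$. For $t>0$ choose $x_t\in C(u+tp)$. Since $u+tp\in Q$, we have $x_t\in E_Q(C)$. From $\langle u+tp,x_t-x\rangle\ge0\ge\langle u,x_t-x\rangle$ we obtain $\langle p,x_t\rangle\ge\langle p,x\rangle$. As $t\downarrow0$, every accumulation point of $x_t$ belongs to $C(u)$ and maximizes $\langle p,\cdot\rangle$ there, so it equals $x$. Hence $x\in E_Q(C)$. □

**Definition 2.1** ([1]). A set $C\in\mathcal K$ is *locally nonconical* (LNC) if for all $x,x'\in C$ there is a neighborhood $U$ of $x$ such that $(U\cap C)+\frac12(x'-x)\subset C$.

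## 3. Uniform approximation

3.1. **Introduction.** A *cover* is a finite family of open polyhedral cones whose union contains almost every point of $\mathbb R^n$. We define

$$\omega(C)=\inf_{\mathcal Q\ \text{cover}}\ \max_{Q\in\mathcal Q}\ \operatorname{diam}E_Q(C).$$

Thus $\omega(C)$ measures how well $\nabla h_C$ can be approximated by a function that is constant on finitely many cones. Such a function need not be the gradient of a convex function. The main step is to replace it by one that is.

3.2. **Construction of the polytopes.** The following result needs no regularity of $C$.

**Proposition 3.1.** *Let $C\in\mathcal K$, let $\mathcal Q$ be a finite family of open polyhedral cones, and let $\delta>0$. There is a polytope $K\subset C$ such that*

$$E_Q(K)\subset E_Q(C)+\delta B\qquad\forall\,Q\in\mathcal Q. \tag{3.1}$$

*Proof.* We use induction on $\dim C$, in all ambient dimensions. The case of a point is trivial.

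Translate so that $0$ is in the relative interior of $C$, and let $\pi$ be the orthogonal projection onto $W=\operatorname{span}C$. For $A\subset W$ we have $E_Q(A)=E_{\pi Q}(A)$, and $\pi Q$ is an open polyhedral cone in $W$. We may therefore assume that $W=\mathbb R^n$ and $rB\subset C\subset RB$ with $r>0$. A cone equal to $\mathbb R^n$ can be discarded, since for it (3.1) follows from $K\subset C$. Put

$$\eta=\frac{\delta}{3+2R/r},\qquad\Lambda=2R+2\eta.$$

*Step 1: parameters.* Let $\mathcal H$ be the finite set of hyperplanes that define the cones of $\mathcal Q$. A *flat* is $\mathbb R^n$ or an intersection of members of $\mathcal H$. There is $\kappa\ge1$ such that

$$\operatorname{dist}(u,V\cap H)\le\kappa\operatorname{dist}(u,H) \tag{3.2}$$

for every flat $V$, every $H\in\mathcal H$ with $V\not\subset H$, and every $u\in V$. Indeed, the two distances are proportional on $V$, and there are finitely many pairs $(V,H)$.

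Choose successively $b_1>b_2>\dots>b_n>0$ so that, with $\tau_j=\sqrt{2b_j/\eta}$,

$$b_1\le\eta,\qquad\kappa\tau_1<1,\qquad 2b_j+\Lambda(2\kappa+1)\tau_j<b_{j-1}\quad(2\le j\le n). \tag{3.3}$$

For each nonzero flat $V$, choose a finite set $X_V\subset V\cap\mathbb S$ such that every point of $V\cap\mathbb S$ is within $b_n/\Lambda$ of $X_V$.

*Step 2: the polytope.* For $u\in X_V$, the face $C(u)$ has smaller dimension than $C$. By induction and Lemma 2.2, there is a polytope $K_u\subset C(u)$ such that

$$E_Q(K_u)\subset E_Q(C)+\eta B\qquad\text{whenever }Q\in\mathcal Q,\ u\in\overline Q. \tag{3.4}$$

Define

$$\widetilde K=\operatorname{conv}\bigcup_V\ \bigcup_{u\in X_V}\big(K_u+(\eta+b_{\dim V})u\big).$$

Fix $Q\in\mathcal Q$ and $p\in Q\cap\mathbb S$. For $u\in X_V$ and $j=\dim V$, let

$$\varphi(u,V)=h_{K_u}(p)+(\eta+b_j)\langle u,p\rangle-h_C(p)-\eta.$$

The face $\widetilde K(p)$ is the convex hull of the sets $K_u(p)+(\eta+b_{\dim V})u$ over the pairs that maximize $\varphi$.

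Since $K_u\subset C(u)$, we have $h_C(p)-2R\|u-p\|\le h_{K_u}(p)\le h_C(p)$. Also $\langle u,p\rangle=1-\frac12\|u-p\|^2$ and $\|u-p\|\le2$. Hence

$$b_j-\Lambda\|u-p\|\le\varphi(u,V)\le b_j-\tfrac\eta2\|u-p\|^2. \tag{3.5}$$

*Step 3: every maximizing pair $(u,V)$ has $u\in\overline Q$.* Let $j=\dim V$. The lower bound in (3.5), applied to the point of $X_{\mathbb R^n}$ nearest to $p$, shows that $\max\varphi\ge0$. The upper bound then gives $\|u-p\|\le\tau_j$.

Suppose that $u\notin\overline Q$. Then some $H\in\mathcal H$ strictly separates $u$ from $p$. The flat $V'=V\cap H$ has dimension $j-1$, and (3.2) gives

$$\operatorname{dist}(u,V')\le\kappa\tau_j<1.$$

Thus $V'\ne\{0\}$, so $j\ge2$, and $V'\cap\mathbb S$ has a point within $2\kappa\tau_j$ of $u$. Hence some $u'\in X_{V'}$ satisfies $\|u'-p\|\le(2\kappa+1)\tau_j+b_n/\Lambda$. By (3.5) and (3.3),

$$\varphi(u',V')\ge b_{j-1}-\Lambda(2\kappa+1)\tau_j-b_n>b_j\ge\varphi(u,V),$$

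which is a contradiction.

*Step 4: conclusion.* Step 3 and (3.4) give $E_Q(\widetilde K)\subset E_Q(C)+3\eta B$. Moreover, $\widetilde K\subset C+2\eta B\subset(1+2\eta/r)C$. So $K=(1+2\eta/r)^{-1}\widetilde K$ is contained in $C$. This homothety moves each point of $\widetilde K$ by at most $2\eta R/r$, and (3.1) follows. □

3.3. **Characterization.** We first bound $\omega(C)$ in terms of approximations with a bounded number of vertices.

**Lemma 3.2.** *Let $C\in\mathcal K$, $\varepsilon>0$ and $N\in\mathbb N$. If for every $\gamma$ there is a polytope $K$ with at most $N$ vertices and $d_\gamma(K,C)\le\varepsilon$, then $\omega(C)\le2\varepsilon$.*

*Proof.* Take such polytopes $K_i$ for a sequence $\gamma_i\to+\infty$. By Remark 2.1 they are uniformly bounded. Passing to a subsequence, we may assume that they have the same number of vertices $v_{i,1},\dots,v_{i,m}$, and that

$$v_{i,a}\to v_a,\qquad\frac{v_{i,a}-v_{i,b}}{\|v_{i,a}-v_{i,b}\|}\to e_{ab}\quad(a\ne b).$$

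Let $Q_a=\{p:\langle p,e_{ab}\rangle>0\ \ \forall\,b\ne a\}$. If $p$ lies in none of the hyperplanes $e_{ab}^\perp$, the order of the numbers $\langle p,v_{i,a}\rangle$ is eventually strict and constant. So $p$ belongs to some $Q_a$, and the nonempty sets $Q_a$ form a cover.

Let $p\in Q_a$ be a unit vector at which $h_C$ is differentiable, and put $u_i=v_{i,a}+\frac12\gamma_ip$. For large $i$, we have $\|u_i\|\le\gamma_i$ and $P_{K_i}(u_i)=v_{i,a}$. Hence $\|P_C(u_i)-v_{i,a}\|\le\varepsilon$. By (2.1) and (2.2), $P_C(u_i)\to\nabla h_C(p)$. Therefore $E_{Q_a}(C)\subset v_a+\varepsilon B$. □

**Theorem 3.3.** *For every $C\in\mathcal K$, with $K$ ranging over polytopes,*

$$\tfrac12\,\omega(C)\le\inf_K d_\infty(K,C)\le\inf_{K\subset C}d_\infty(K,C)\le\omega(C).$$

*Proof.* The first inequality follows from Lemma 3.2. For the last, take a cover $\mathcal Q$ and a polytope $K\subset C$ satisfying (3.1). Almost every $p$ lies in some $Q\in\mathcal Q$ and satisfies $\nabla h_C(p)\in E_Q(C)$ and $\nabla h_K(p)\in E_Q(C)+\delta B$. By Proposition 2.1, $d_\infty(K,C)\le\max_Q\operatorname{diam}E_Q(C)+\delta$. □

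The next two lemmas connect this estimate with Definition 2.1.

**Lemma 3.4.** *If $C\in\mathcal K$ is LNC, then $\omega(C)=0$.*

*Proof.* Let $\varepsilon>0$ and $\Gamma=\{(x,x')\in C\times C:\|x-x'\|\ge\varepsilon\}$. For $(x,x')\in\Gamma$, Definition 2.1 provides open neighborhoods $U$ of $x$ and $U'$ of $x'$ such that, with $v=x'-x$,

$$C(p)\cap U\ne\emptyset\Rightarrow\langle p,v\rangle\le0,\qquad C(p)\cap U'\ne\emptyset\Rightarrow\langle p,v\rangle\ge0.$$

Finitely many products $U_i\times U_i'$, with vectors $v_i$, cover the compact set $\Gamma$. The connected components of the complement of $\bigcup_iv_i^\perp$ form a cover.

Let $p,p'$ belong to one component $Q$, and let $y\in C(p)$ and $y'\in C(p')$. If $(y,y')\in\Gamma$, then $\langle p,v_i\rangle\le0\le\langle p',v_i\rangle$ for some $i$. This is impossible within one component. Hence $\operatorname{diam}E_Q(C)\le\varepsilon$. □

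**Lemma 3.5.** *If $C\in\mathcal K$ is a $d_\infty$-limit of polytopes, then $C$ is LNC.*

*Proof.* Suppose not. Then there are $x,x'\in C$ and $x_k\in C$ such that $x_k\to x$ and $x_k+v/2\notin C$, where $v=x'-x$. Put

$$w_k=P_C(x_k+v/2),\qquad p_k=x_k+v/2-w_k\ne0.$$

Then $w_k\in C(p_k)$ and $w_k\to w:=(x+x')/2$. The inequality $\langle p_k,x_k-w_k\rangle\le0$ gives

$$\langle p_k,v\rangle\ge2\|p_k\|^2>0. \tag{3.6}$$

After passing to a subsequence, there are orthonormal vectors $u_1,\dots,u_j$ such that

$$p_k=\sum_{i=1}^jt_{k,i}u_i,\qquad t_{k,i}>0,\qquad t_{k,i+1}/t_{k,i}\to0\quad(i<j).$$

To find them, let $u_1$ be a limit of $p_k/\|p_k\|$ and subtract the components along $u_1$. Stop if infinitely many remainders vanish, and otherwise repeat with the remainders.

Let $\Phi=C(u_1)(u_2)\cdots(u_j)$, which is a face of $C$. Let $K$ be a polytope with $d_\infty(K,C)\le\varepsilon$, and let $G=K(u_1)\cdots(u_j)$. If $e$ is a difference of two vertices of $K$, then $\langle p_k,e\rangle$ eventually has the sign of the first nonzero $\langle u_i,e\rangle$, and it vanishes if there is none. So $K(p_k)=G$ for large $k$. By (2.4),

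$$d_H(C(p_k),G)\le\varepsilon,\qquad d_H(G,\Phi)\le\varepsilon.$$

It follows that $\operatorname{dist}(w,\Phi)\le2\varepsilon$. Since $\varepsilon$ is arbitrary and $\Phi$ does not depend on it, $w\in\Phi$. As $\Phi$ is a face, it contains $x$ and $x'$. Then $v$ is orthogonal to every $u_i$, which contradicts (3.6). □

We now obtain the first main result.

**Theorem 3.6.** *Let $C\in\mathcal K$, and let $D$ be symmetric positive definite. The following assertions are equivalent:*

*a) There are polytopes $C_k\subset C_{k+1}\subset C$ such that $\sup_\gamma d_\gamma^D(C_k,C)\to0$.*

*b) $P_C^D$ is a uniform limit on $\mathbb R^n$ of $D$-projections onto polytopes.*

*c) For every $\varepsilon>0$ there is $N$ such that, for every $\gamma$, some polytope $K$ with at most $N$ vertices satisfies $d_\gamma^D(K,C)\le\varepsilon$.*

*d) $C$ is locally nonconical.*

*In particular, the closure of the polytopes in $\mathcal K$ for the Demyanov metric is the family of LNC sets.*

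*Proof.* Property d) is invariant under invertible linear maps, so we may take $D=I$. Clearly a) implies b), and b) implies c). By Lemma 3.5, b) implies d). By Lemmas 3.2 and 3.4, each of c) and d) implies $\omega(C)=0$. It remains to deduce a) from $\omega(C)=0$.

Translate so that $0$ is in the relative interior of $C$, and let $C\subset RB$. Theorem 3.3 gives polytopes $K_i\subset C$ with $d_\infty(K_i,C)\le1/i$. The polytopes $K_i'=(1-1/i)K_i$ lie in the relative interior of $C$, and $d_\infty(K_i',C)\le(1+R)/i$ by Proposition 2.1. They converge to $C$ in the Hausdorff distance within the affine hull of $C$. Hence each compact subset of the relative interior of $C$ lies in all but finitely many of them, and we can extract an increasing subsequence. □

*Example 3.1.* By [1], the LNC sets include the planar sets, the strictly convex sets, the polytopes and the zonoids. The class of compact LNC sets is closed under nonempty finite intersections, finite products and linear images. So a) holds for every set built by these operations. On the other hand, the unit ball of the $m\times m$ matrices in the operator norm or the trace norm is not LNC for $m\ge2$ [1, Proposition 12]. For these constraint sets a), b) and c) all fail.

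*Example 3.2.* Let $C\subset\mathbb R^3$ be a right circular cone over a disc, with generators of length $\ell$. The unit normals along the generators form a circle that is not a great circle. It meets each plane through the origin in at most two points. Hence every cover has a member $Q$ containing one of these normals, and $E_Q(C)$ contains a whole generator. By Theorem 3.3, $d_\infty(K,C)\ge\ell/2$ for every polytope $K$.

## 4. The number of vertices and facets

4.1. **Introduction.** In this section $n\ge2$, and $c$ denotes positive constants that depend only on $n$ and may change from line to line. For the upper bound we assume $0\in C\subset B$. For $\nu\in\mathbb S$ we put

$$\Delta_\nu(z)=h_C(\nu)-\langle\nu,z\rangle.$$

This is an affine function, nonnegative on $C$.

A *needle* is a triple $(I,\nu,t)$, where $I\subset C$ is a segment or a point, $\nu\in\mathbb S$, $0<t\le1$, and $\Delta_\nu\le t$ on $I$. With $|I|$ the length of $I$, its *weight* is

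$$\big(|I|+\sqrt t\,\big)\,t^{(n-2)/2}.$$

Hausdorff approximation controls only the depth $t$ of a cap missed by the polytope. The weight also records its length, and this produces the gain of $\sqrt\gamma$.

4.2. **Upper bound.** We begin with a covering lemma that handles all depths at once.

**Lemma 4.1.** *Let $n\ge3$ and $0<\sigma\le1$. There are nonempty sets $Z\subset C$ and $Y\subset\mathbb S$, each with at most $c/\sigma$ elements, such that every needle $(I,\nu,t)$ of weight at least $\sigma$ satisfies:*

*i) $\Delta_\nu(z')\le10t$ for some $z'\in Z$;*

*ii) $\Delta_{\nu'}(z)\le12t$ and $\|\nu-\nu'\|\le7\sqrt t$ for some $z\in I$ and $\nu'\in Y$.*

*Proof.* Let $L=C+B$, so that $B\subset L\subset2B$. For $z\in C$ and $b\in B$,

$$h_L(\nu)-\langle\nu,z+b\rangle=\Delta_\nu(z)+(1-\langle\nu,b\rangle), \tag{4.1}$$

and both terms on the right are nonnegative. To a needle we associate the set

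$$M=I+\{b\in B:\langle\nu,b\rangle\ge1-t\}\subset L.$$

The second summand contains an ellipsoid with one semiaxis $t/4$ and $n-1$ semiaxes $\sqrt t/2$. Its volume is at least $ct^{(n+1)/2}$, and each of its projections onto a hyperplane has $(n-1)$-dimensional volume at least $ct^{n/2}$. Hence

$$\operatorname{vol}M\ge c\,t\,\big(|I|+\sqrt t\,\big)t^{(n-2)/2}. \tag{4.2}$$

On $M$ the quantity (4.1) is at most $2t$. Since $h_L(\nu)\ge1$, the set $M$ lies in the shell where the gauge of $L$ is between $1-2t$ and $1$. Each ray from the origin meets this shell in an interval of length at most $4t$. Define the *shadow* of the needle as $\{w/\|w\|:w\in M\setminus\{0\}\}$. By (4.2) and integration in polar coordinates, its spherical measure is at least $c$ times the weight.

Consider only needles of weight at least $\sigma$. They exist, since any needle with $t=1$ qualifies, and they all satisfy $t\ge(\sigma/3)^{2/(n-2)}$. Select needles $(I_i,\nu_i,t_i)$ successively as follows. Among those whose shadows miss all the shadows already selected, take one whose $t$ is at most twice the infimum. The selected shadows are disjoint, so the process stops after at most $c/\sigma$ steps. Let $Z$ consist of the endpoints of the $I_i$, and let $Y$ consist of the $\nu_i$.

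Given a needle $(I,\nu,t)$ of weight at least $\sigma$, let $i$ be the first index whose shadow meets its shadow. Then $t_i\le2t$. There are points

$$w=z+b\in M,\qquad w_i=z_i+b_i\in M_i$$

on the same ray, written as in the definition of $M$ and $M_i$. Both lie in the shell with parameter $2t$, so $\|w-w_i\|\le8t$.

Applying (4.1) to $\nu$ and $w_i$, we get $\Delta_\nu(z_i)\le2t+8t$. As $\Delta_\nu$ is affine, an endpoint of $I_i$ satisfies i). Applying (4.1) to $\nu_i$ and $w$, we get

$$\Delta_{\nu_i}(z)+(1-\langle\nu_i,b\rangle)\le2t_i+8t\le12t.$$

Thus $\Delta_{\nu_i}(z)\le12t$ and $\|b-\nu_i\|\le\sqrt{24t}$. Since $\|b-\nu\|\le\sqrt{2t}$, assertion ii) follows. □

**Theorem 4.2.** *Let $n\ge2$. There are $N_0$ and $c$, depending only on $n$, with the following property. For every $C\in\mathcal K$ with $0\in C\subset B$ and every $N\ge N_0$, there are a polytope $K\subset C$ with at most $N$ vertices and a polytope $K'\supset C$ defined by at most $N$ linear inequalities such that*

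$$\|P_A(u)-P_C(u)\|\le c\,(1+\|u\|)^{\frac{n-2}{2(n-1)}}\,N^{-\frac1{n-1}}\qquad\forall\,u\in\mathbb R^n, \tag{4.3}$$

*for every $A\in\mathcal K$ with $K\subset A\subset C$ or $C\subset A\subset K'$.*

*Proof.* First let $n\ge3$. Apply Lemma 4.1 with $\sigma=c/N$, chosen so that $Z$ and $Y$ have at most $N$ elements. Put

$$K=\operatorname{conv}Z,\qquad K'=\{y:\Delta_{\nu'}(y)\ge0\ \ \forall\,\nu'\in Y\}.$$

Fix $u$ and write $x=P_C(u)$, $y=P_A(u)$ and $a=\|x-y\|$. We may assume $a>0$.

*Step 1: the case $K\subset A\subset C$.* Here $u\ne y$. Let $\nu=(u-y)/\|u-y\|$ and $T=\Delta_\nu(y)=\min_A\Delta_\nu\le2$. From $\langle u-x,y-x\rangle\le0$ we get

$$a^2\le\langle u-y,x-y\rangle\le\|u-y\|\,T.$$

In particular, $T>0$ and $\Delta_\nu(x)\le T$.

Contract $[x,y]$ by the factor $1/11$ towards a point of $C(\nu)$. This gives a needle with length $a/11$ and $t=T/11$. On $Z\subset A$ we have $\Delta_\nu\ge T>10t$. By i), the weight of this needle is less than $\sigma$, so $aT^{(n-2)/2}\le c\sigma$. Therefore

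$$a^{n-1}\le a\,(\|u-y\|T)^{(n-2)/2}\le c\sigma(1+\|u\|)^{(n-2)/2},$$

which is (4.3).

*Step 2: segments in $K'$.* Let $J=[y_-,y_+]\subset K'$ be a segment, possibly a point. Suppose that its midpoint $y_0$ is at distance $T\in(0,1]$ from $C$, and that all of $J$ is within $2T$ of $C$. We claim that

$$\big(|J|+\sqrt T\,\big)T^{(n-2)/2}\le c\sigma. \tag{4.4}$$

Let $z_0=P_C(y_0)$, $z_\pm=P_C(y_\pm)$ and $\nu=(y_0-z_0)/T$. We have $\Delta_\nu(y_0)=-T$ and $\Delta_\nu(y_\pm)\ge-2T$. Hence $\Delta_\nu(y_\pm)\le0$, and so $\Delta_\nu(z_\pm)\le2T$. With $\lambda=1/100$, put

$$I=(1-\lambda)z_0+\lambda[z_-,z_+],\qquad t=2\lambda T.$$

Then $(I,\nu,t)$ is a needle. Since $|I|\ge\lambda(|J|-4T)$ and $T\le\sqrt T$, we have $|I|+\sqrt t\ge\lambda(|J|+\sqrt T)$. It suffices to show that the weight is less than $\sigma$.

If it is not, ii) gives $\nu'\in Y$ and a point $z=(1-\lambda)z_0+\lambda\tilde z$, with $\tilde z\in[z_-,z_+]$, such that

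$$\Delta_{\nu'}(z)\le24\lambda T,\qquad\langle\nu,\nu'\rangle\ge1-49\lambda.$$

Choose $\tilde y\in J$ with $\|\tilde y-\tilde z\|\le2T$, and let $y'=(1-\lambda)y_0+\lambda\tilde y\in K'$. Since $\Delta_{\nu'}(y')\ge0$,

$$24\lambda T\ge\langle\nu',y'-z\rangle\ge(1-\lambda)(1-49\lambda)T-2\lambda T\ge(1-52\lambda)T.$$

This is false for $\lambda=1/100$, and (4.4) is proved.

If $N_0$ is large, (4.4) shows that $K'$ has no point at distance $1$ from $C$. By convexity, $K'\subset C+B$. In particular, $K'$ is a polytope.

*Step 3: the case $C\subset A\subset K'$.* Here $u\ne x$, and $\langle u-y,x-y\rangle\le0$ gives $a^2\le\langle u-x,y-x\rangle$. Put

$$\tau=\frac{a^2}{\|u-x\|},\qquad\phi(s)=\operatorname{dist}(x+s(y-x),C)\quad(0\le s\le1).$$

The function $\phi$ is convex and $\phi(0)=0$. The supporting half-space of $C$ at $x$ with normal $u-x$ shows that $\phi(s)\ge s\tau$. So $\phi$ is strictly increasing, and $\phi\le1$ by Step 2.

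Divide $[1/2,1]$ at the points where $\phi=2^j\phi(1/2)$. For $j=0,1,\dots$, the $j$-th piece corresponds to a segment in $K'$ to which (4.4) applies, with $T\ge2^{j-1}\tau$. Adding the lengths of these segments and using $n\ge3$, we obtain

$$\frac a2\le c\sigma\sum_{j\ge0}(2^{j-1}\tau)^{-(n-2)/2}\le c\sigma\tau^{-(n-2)/2}.$$

Hence $a^{n-1}\le c\sigma\|u-x\|^{(n-2)/2}$, and (4.3) follows.

*Step 4: the plane.* Let $n=2$ and $N\ge8$. The boundary of $C+B$ has length at most $4\pi$. Divide it into $N$ arcs of equal length by points $w_i$, indexed cyclically. Put $z_i=P_C(w_i)$ and $\nu_i=w_i-z_i$. The maps $w\mapsto P_C(w)$ and $w\mapsto w-P_C(w)$ are nonexpansive. So $\|z_i-z_{i+1}\|\le4\pi/N$, and the unit normal turns by at most $\pi/2$ along each arc. Let

$$K=\operatorname{conv}\{z_i\},\qquad K'=\{y:\langle\nu_i,y-z_i\rangle\le0\ \ \forall\,i\},$$

and let $K\subset A\subset K'$.

Almost every $p$ is a combination with positive coefficients of some $\nu_i\ne\nu_{i+1}$. A point $z\in A(p)$ belongs to $K'$ and satisfies $\langle p,z-z_i\rangle\ge0$ and $\langle p,z-z_{i+1}\rangle\ge0$. It follows that

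$$\langle\nu_i,z_{i+1}\rangle\le\langle\nu_i,z\rangle\le\langle\nu_i,z_i\rangle,\qquad\langle\nu_{i+1},z_i\rangle\le\langle\nu_{i+1},z\rangle\le\langle\nu_{i+1},z_{i+1}\rangle.$$

These inequalities describe a possibly degenerate parallelogram with opposite vertices $z_i$ and $z_{i+1}$. Its angles at these vertices are at most $\pi/2$, so its diameter is $\|z_i-z_{i+1}\|$. It also contains $C(p)$, by the same argument with $A=C$. Proposition 2.1 gives $d_\infty(A,C)\le4\pi/N$. □

4.3. **Lower bound.** The extremal set is a ball carrying many small circular cones.

**Proposition 4.3.** *Let $n\ge2$ and $0<\varepsilon\le1/100$. There is $C\in\mathcal K$ with $B\subset C\subset2B$ such that, for every $\gamma\ge4$, any polytope $K$ with $d_\gamma(K,C)\le\varepsilon$ has at least*

$$c\,\gamma^{(n-2)/2}\varepsilon^{-(n-1)}$$

*vertices. Any description of $K$ by linear inequalities has at least that many inequalities.*

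*Proof.* Put $\theta=10\varepsilon$. Choose $a_1,\dots,a_m\in\mathbb S$ at mutual distances at least $4\theta$, with $m\ge c\theta^{-(n-1)}$. Let

$$s_i=a_i/\cos\theta,\qquad C=\operatorname{conv}(B\cup\{s_1,\dots,s_m\}).$$

For $p\in\mathbb S$ we have

$$C(p)=\begin{cases}\{s_i\}&\text{if }\angle(p,a_i)<\theta,\\ [p,s_i]&\text{if }\angle(p,a_i)=\theta,\\ \{p\}&\text{if }\angle(p,a_i)>\theta\text{ for all }i.\end{cases} \tag{4.5}$$

Also $\|p-s_i\|\ge\tan\theta$ when $\angle(p,a_i)\ge\theta$, with equality when the angle is $\theta$.

Let $d_\gamma(K,C)\le\varepsilon$, and put $\delta=4\varepsilon/\gamma\le\theta/10$. By Remark 2.1, $K\subset C+\varepsilon B\subset2B$. We shall use the following property.

**(T)** *If $p\in\mathbb S$ and $y\in K(p)$, there are $q\in\mathbb S$ and $x\in C(q)$ with $\|x-y\|\le\varepsilon$ and $\angle(p,q)<\delta$. The same holds with $K$ and $C$ exchanged.*

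To prove it, take $u=y+\frac12\gamma p\in\gamma B$ and $x=P_C(u)$, and let $q$ be the direction of $u-x$. Since $P_K(u)=y$, we have $\|x-y\|\le\varepsilon$, and the angle is at most $\arcsin(2\varepsilon/\gamma)<\delta$.

We also note that

$$\frac{\tan(\theta-\delta)}{\tan(\theta+\delta)}=1-\frac{\sin2\delta}{\sin(\theta+\delta)\cos(\theta-\delta)}\ge1-\frac{4\delta}\theta=1-\frac8{5\gamma}. \tag{4.6}$$

Let $\mathbb S_i=\mathbb S\cap a_i^\perp$. Covering $\mathbb S_i$ by balls of radius $4\gamma^{-1/2}$ requires at least $c\gamma^{(n-2)/2}$ balls.

*Vertices.* For $\xi\in\mathbb S_i$, let $p_\xi=\cos(\theta+\delta)a_i+\sin(\theta+\delta)\xi$, and choose a vertex $v_\xi$ of $K$ in $K(p_\xi)$. By (T) and (4.5), $v_\xi$ is within $\varepsilon$ of a unit vector whose angle with $a_i$ lies in $(\theta,\theta+2\delta)$. Hence

$$\|v_\xi-s_i\|>\varepsilon,\qquad\|v_\xi-a_i\|<2\theta.$$

The second inequality shows that different indices $i$ give different vertices.

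Suppose that $v_\xi=v_{\xi'}$. This vertex belongs to $K(p_\xi+p_{\xi'})$. The angle $\psi$ between $p_\xi+p_{\xi'}$ and $a_i$ satisfies

$$\tan\psi=\tan(\theta+\delta)\sqrt{1-\|\xi-\xi'\|^2/4}.$$

If $\psi\le\theta-\delta$, then (T) and (4.5) give $\|v_\xi-s_i\|\le\varepsilon$, which is false. So $\psi>\theta-\delta$, and (4.6) yields $\|\xi-\xi'\|<4\gamma^{-1/2}$. Each index $i$ therefore accounts for at least $c\gamma^{(n-2)/2}$ vertices.

*Inequalities.* Fix a description of $K$ by inequalities with unit outer normals. For $\xi\in\mathbb S_i$, let

$$\nu=\cos\theta\,a_i+\sin\theta\,\xi,\qquad x=\tfrac12(\nu+s_i)\in C(\nu).$$

By (T), there are $q\in\mathbb S$ and $y\in K(q)$ with $\|y-x\|\le\varepsilon$ and $\angle(q,\nu)<\delta$. The unit vector $e=\cos(\theta-\delta)\xi-\sin(\theta-\delta)a_i$ satisfies $\langle e,\nu\rangle=\sin\delta$, so $\langle e,q\rangle>0$. The vector $q$ is a nonnegative combination of the normals of the inequalities active at $y$. One of these normals, $\mu$, thus satisfies $\langle e,\mu\rangle>0$.

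Apply (T) to $y\in K(\mu)$. We obtain $\mu'\in\mathbb S$ and $x'\in C(\mu')$ with $\angle(\mu,\mu')<\delta$ and

$$\|x'-s_i\|\le2\varepsilon+\tfrac12\tan\theta<\tan\theta.$$

By (4.5) and the separation of the points $a_l$, this forces $\angle(\mu',a_i)\le\theta$. Thus $\mu=\cos\psi\,a_i+\sin\psi\,\zeta$, with $\zeta\in\mathbb S_i$ and $0\le\psi<\theta+\delta$. The inequality $\langle e,\mu\rangle>0$ becomes

$$\tan\psi\,\langle\zeta,\xi\rangle>\tan(\theta-\delta).$$

So $\psi>0$, the vector $\zeta$ is determined by $\mu$ and $i$, and (4.6) gives $\|\zeta-\xi\|<4\gamma^{-1/2}$. As $\xi$ is arbitrary, at least $c\gamma^{(n-2)/2}$ normals lie within angle $\theta+\delta$ of $a_i$. These groups of normals are disjoint for different $i$.

In both cases we conclude by summing over $i$. □

Let $N^v_n(\varepsilon,\gamma)$ be the least $N$ such that every $C\in\mathcal K$ with $0\in C\subset B$ admits a polytope $K$ with at most $N$ vertices and $d_\gamma(K,C)\le\varepsilon$. Define $N^f_n(\varepsilon,\gamma)$ in the same way, counting defining inequalities. We reach the second main result.

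**Theorem 4.4.** *For every $n\ge2$ there are $c_1,c_2>0$ such that, for all $\gamma\ge2$ and $0<\varepsilon\le1/200$,*

$$c_1\,\frac{\gamma^{(n-2)/2}}{\varepsilon^{n-1}}\ \le\ N^v_n(\varepsilon,\gamma),\ N^f_n(\varepsilon,\gamma)\ \le\ c_2\,\frac{\gamma^{(n-2)/2}}{\varepsilon^{n-1}}.$$

*Proof.* The upper bound follows from Theorem 4.2. For the lower bound, take the set $C$ of Proposition 4.3 for accuracy $2\varepsilon$, and use $d_\gamma(K,\frac12C)=\frac12d_{2\gamma}(2K,C)$. □

## 5. Application to the perturbed projection method

Let $F,g:\mathbb R^n\to\mathbb R^n$, and let $C$ be contained in the range of $g$. A solution of the general variational inequality over $C$ is a point $x_C$ such that $g(x_C)\in C$ and

$$\langle F(x_C),z-g(x_C)\rangle\ge0\qquad\forall\,z\in C.$$

With relaxation parameters $\lambda_k\in(0,1]$, the analysis in [9] makes two requirements on the approximating sets. Requirement **R1** is that $C_k\subset C_{k+1}\subset C$ and that $C_k$ epiconverges to $C$, which amounts to $d_\gamma^D(C_k,C)\to0$ for every $\gamma$. Requirement **R3** is that $\sum_k\lambda_kd_\gamma^D(C_k,C)<+\infty$ for every $\gamma$.

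**Corollary 5.1.** *Let $n\ge2$ and $C\in\mathcal K$, and let $N_k\to+\infty$ be nondecreasing positive integers. There are polytopes $C_k$ satisfying **R1**, each the convex hull of at most $N_k$ extreme points of $C$, such that*

$$d_\gamma^D(C_k,C)\le c(C,D)\,(1+\gamma)^{\frac{n-2}{2(n-1)}}N_k^{-\frac1{n-1}}\qquad\forall\,k,\ \forall\,\gamma\ge0.$$

*In particular, **R3** holds if $\sum_k\lambda_kN_k^{-1/(n-1)}<+\infty$.*

*Proof.* An affine change of variables reduces the statement to $D=I$ and $0\in C\subset B$. For $2^j\ge N_0$, take the inner polytope of Theorem 4.2 with $N=2^j$. By the theorems of Minkowski and Carathéodory, it lies in the convex hull of a set $Z_j$ of at most $(n+1)2^j$ extreme points of $C$.

Let $C_k$ be the convex hull of the union of those $Z_j$ with $(n+1)2^{j+1}\le N_k$. If there are none, let $C_k$ be a fixed point of the first $Z_j$. Apply (4.3) with $A=C_k$ and the largest such $j$. The remaining case is covered by enlarging the constant. □

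The last result explains what uniformity in $\gamma$ means for the variational inequality itself. As in [9], $F$ is *$g$-cocoercive with respect to $x_C$*, with modulus $\beta>0$, if

$$\langle F(x)-F(x_C),g(x)-g(x_C)\rangle\ge\beta\|F(x)-F(x_C)\|^2\qquad\text{whenever }g(x)\in C.$$

**Corollary 5.2.** *Let $K,C\in\mathcal K$ with $K\subset C$. Then*

$$d_\infty(K,C)=\sup\ \beta\,\|F(x_K)-F(x_C)\|,$$

*where the supremum is over all $F,g,\beta$ as above and all solutions $x_K,x_C$ such that $F$ is $g$-cocoercive with respect to $x_C$ with modulus $\beta$. Consequently, this supremum can be made arbitrarily small by the choice of a polytope $K\subset C$ if and only if $C$ is LNC.*

*Proof.* We have $g(x_K)\in K(-F(x_K))$ and $g(x_C)\in C(-F(x_C))$. By cocoercivity and (2.3),

$$\beta\|F(x_K)-F(x_C)\|^2\le d_\infty(K,C)\,\|F(x_K)-F(x_C)\|.$$

For the reverse inequality, take $g(x)=x$, $F(x)=x-u$ and $\beta=1$. Then $F(x_K)-F(x_C)=P_K(u)-P_C(u)$. The last assertion follows from Theorem 3.6. □

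## 6. Conclusions

For a compact convex constraint set, polytopes with the $\gamma$-independent accuracy of [9, Example 4.1] exist exactly when the set is locally nonconical. This always holds in the plane, and it already fails for a circular cone in $\mathbb R^3$. In dimension $n\ge2$ and at a fixed small accuracy, the worst-case number of vertices or facets grows like $\gamma^{(n-2)/2}$.

The constants in Section 4 depend on the dimension, and we have not tried to optimize them. The constructions prove existence; we make no claim about the cost of computing the polytopes. Unbounded constraint sets are not treated.
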